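\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}

\title{Superpolynomial Lower Bounds for Random Pivoting on\\ Maximum Flows and Total Variation Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Leyffer, and Bakenhus sample improving Graver moves for total variation-regularized integer programs with a simplex method that chooses its exiting variable at random. They ask whether its number of pivots can be bounded. We show that no polynomial bound exists, and we trace this to a fact about the simplex method itself. Their sampler contains the Random-Edge pivot rule for maximum flow as a special case, and we prove that Random-Edge can take $2^{\Omega(N^{1/30})}$ pivots, with high probability, on a maximum flow problem with $N$ arcs. To our knowledge, this is the first superpolynomial lower bound for Random-Edge on network flow problems, or on any totally unimodular linear programs.
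\end{abstract}

\section{Introduction}

We study a pivoting method for the integer program
\begin{equation}\label{eq:problem}
\min_{x\in\{0,\dots,Q\}^{\Vcal}}\ \sum_{v\in\Vcal}F_v(x_v)+\sum_{uv\in\Ecal}G_{uv}(x_u-x_v)
\qquad\text{s.t.}\qquad \sum_{v\in\Vcal}H_v(x_v)\le\Delta,
\end{equation}
where $\Gcal=(\Vcal,\Ecal)$ is a directed graph and all functions are convex. Yang, Leyffer, and Bakenhus \cite{YLB} show that, without the budget constraint, the Graver moves of \eqref{eq:problem} raise or lower $x$ on a connected set. To find an improving move they run a randomized simplex method on a linear subproblem. For $Q=1$, $F_v(x)=c_vx$, and $G_{uv}=\alpha_{uv}|\cdot|$, the subproblem at the origin is
\begin{equation}\label{eq:lp}
\min\ \sum_v c_vx_v+\sum_{uv}\alpha_{uv}(a^+_{uv}+a^-_{uv})
\qquad\text{s.t.}\qquad x_u-x_v=a^+_{uv}-a^-_{uv},\quad 0\le x,a^+,a^-\le1 .
\end{equation}
Their pricing rule has a parameter $p\ge0$ that discounts moves by their use of the budget. Suppose that the budget excludes no point, and that $p=0$ or $H\equiv0$. Then their sampler \cite[Algorithm 3]{YLB} is Algorithm~\ref{alg}.

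\begin{algorithm}[h]
\caption{Graver Sampling for \eqref{eq:lp} (from \cite{YLB})}\label{alg}
\DontPrintSemicolon
Make every $x_v$ nonbasic at $0$, and for each edge let a fair coin make $a^+_{uv}$ or $a^-_{uv}$ basic\;
\While{some reduced cost is negative}{
Enter a variable of most negative reduced cost\;
\lIf{no basic variable blocks it at $0$}{\Return the resulting move}
Pivot, with the exiting variable uniform among the blocking variables\;}
\end{algorithm}

The sampler performs well in experiments, and the first question raised in the conclusion of \cite{YLB} is whether its number of pivots can be bounded. We show that this question includes one about the simplest randomized pivot rule. \emph{Random-Edge} is the simplex method in which the entering variable is uniform among all improving variables. When one coefficient $c_v$ is very negative, Algorithm~\ref{alg}, viewed in the dual, is Random-Edge on a maximum flow problem. Our main result is that this process can be very slow.

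\begin{theorem}\label{thm:edge}
For every large $n$ there are a maximum flow problem, with $O(n^{30})$ arcs and integer capacities of $O(n\log n)$ bits, and a feasible basis from which Random-Edge makes at least $2^n-1$ pivots with probability $1-e^{-\Omega(n^2)}$. This holds however ties in the ratio test are broken. With capacities of polynomially many bits, one may also require that the network has no parallel arcs and that every basis visited is nondegenerate.
\end{theorem}

The bound transfers to the sampler, including its random initialization.

\begin{theorem}\label{thm:sampler}
For every large $n$ there is an instance of \eqref{eq:lp} of encoding size polynomial in $n$, on a graph with parallel edges, on which Algorithm~\ref{alg} makes at least $2^n-1$ degenerate pivots with probability $1-o(1)$. This holds however ties for the entering variable are broken.
\end{theorem}

\paragraph{Related Work.}
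Random-Edge takes only quadratically many pivots on the Klee--Minty cube \cite{GHZ}. Superpolynomial lower bounds were first obtained for abstract orientations of cubes \cite{MS}. Friedmann, Hansen, and Zwick \cite{FHZ11} then proved a bound of $2^{\Omega(N^{1/4})}$ for linear programs of size $N$. Their programs describe Markov decision processes with very small transition probabilities, and they are not totally unimodular. The same authors later carried their bound for Random-Facet over to shortest path problems \cite{FHZ14}. We know of no such result for Random-Edge. Our exponent is smaller than that of \cite{FHZ11}; the point of Theorem~\ref{thm:edge} is that the constraint matrix is a network matrix and the objective is the flow value.

For deterministic rules, bad network examples go back to Zadeh \cite{Zadeh} and Cunningham \cite{Cun}. Good rules also exist: Goldfarb and Hao \cite{GH} solve maximum flow in a number of pivots at most the product of the numbers of vertices and arcs. See \cite{KS,San} for short sequences of degenerate pivots in more general programs. The forest description of the bases of \eqref{eq:lp} is due to Yang \cite{Yang} and is also proved in \cite{YLB}.

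We borrow several ideas. From \cite{FHZ11} we take the plan of simulating a binary counter in which the bits race through delays of increasing length. Geometrically growing capacities that push back earlier flow appear in \cite{Zadeh}. Adding equal capacity from the source and to the sink at a vertex is a standard device for graph cuts. A correspondence between primal and dual pivots for maximum flow is given in \cite{AO}.

The difficulty particular to maximum flow is that flow out of a vertex can never be withdrawn while that vertex stays on the source side. To reset a delay one must therefore move its ends across the cut, and this advances the neighboring arcs. Over exponentially many resets, these small advances would open a shortcut. We prevent this with nested layers of protective arcs, each of which is reset before it is exposed a second time.

\paragraph{Terminology and Notation.}
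A \emph{network} is a directed multigraph with a source $s$, a sink $t$, and a range $[l,u]$ for the flow on each arc. We allow $l\ne0$ and remove such bounds at the end. Asymptotic notation refers to $n\to\infty$ and hides only absolute constants. Throughout, $n$ is large and
\[
g=n^8,\qquad \Lambda=n^{11},\qquad W=n^{15},\qquad M_k=W^{2k+2},\qquad R_k=W^{2k+3},\qquad K=W^{2n+4}.
\]
Here $g$ bounds random fluctuations and $\Lambda$ is the unit of time.

\paragraph{Outline of Contributions.}
In Section~\ref{sec:structure} we build arcs that open slowly and can be rewound quickly. In Section~\ref{sec:counter} we assemble them into a counter and prove Theorem~\ref{thm:edge}. In Section~\ref{sec:sampler} we show how Algorithm~\ref{alg} can be steered from its random start into this counter, which proves Theorem~\ref{thm:sampler}.

\section{Structure in Maximum Flow Pivots}\label{sec:structure}

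We first recall the simplex method for maximum flow. We then introduce our one gadget and the probabilistic estimate that governs it.

\subsection{Bases and Pivots}

A basis consists of two trees, rooted at $s$ and $t$, whose vertex sets $A$ and $B$ partition the vertices, together with a choice of bound for every other arc (see \cite{GH}). We call $A$ and $B$ the \emph{sides}. The improving variables are the \emph{eligible} arcs: those from $A$ to $B$ at their lower bound and those from $B$ to $A$ at their upper bound.

A pivot pushes flow from $s$ along its tree, through the entering arc, and along the other tree to $t$. The \emph{residual} of a tree arc is the amount it can still carry away from $s$ or toward $t$. An arc of least residual on the path leaves the basis, possibly the entering arc itself. The subtree below the leaving arc changes side and now hangs from the entering arc. Every other vertex keeps its parent arc.

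\subsection{Timed Arcs}

\begin{definition}
Let $1\le d\le C<K$ be integers. A \textbf{timed arc} from $u$ to $v$ with \emph{delay} $d$ and \emph{capacity} $C$ is a chain $u,z_0,\dots,z_{d-1}=v$ with new internal vertices. Its first link, the \emph{gate}, is one arc $uz_0$ of range $[0,C]$. For $1\le i<d$, \emph{hinge} $i$ is a link of $W+1$ parallel arcs $z_{i-1}z_i$, of which $W$ have range $[-K,0]$ and one has range $[i,i+K]$. The flow values $0,1,\dots,d-1,C$ are the \emph{stops}, numbered $0,\dots,d$.
\end{definition}

\begin{lemma}\label{lem:timed}
In a feasible basis, a timed arc $uv$ is in one of two conditions.
\begin{enumerate}
\item Every link contains a tree arc. Then the flow can vary between two consecutive stops, and no arc in the chain is eligible.
\item Exactly one link contains no tree arc, and the flow is at a stop $j$. If $u\in A$, $v\in B$, and $j<d$, exactly one arc in the chain is eligible. If $u\in B$, $v\in A$, and $j>0$, then $W$ arcs of hinge $j$ are eligible when $j<d$, and the gate is eligible when $j=d$. No other arc in the chain is eligible.
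\end{enumerate}
\end{lemma}
\begin{proof}
All links carry the same flow $x\in[0,C]$. Every internal vertex is joined to $s$ or $t$ by tree arcs, so at most one link lacks a tree arc. If hinge $i$ contains a tree arc, its flow can range over an interval of length $K$ with ends congruent to $i$ modulo $K$. This interval is $[i-K,i]$ or $[i,i+K]$. Intersecting these intervals with $[0,C]$ gives the first statement.

If hinge $i$ has no tree arc, then $x\equiv i\pmod K$, so $x=i$. In this case exactly one of its arcs is at its lower bound. If the gate is not a tree arc, then $x\in\{0,C\}$. The second statement follows.
\end{proof}

From now until Section~\ref{sec:sampler}, ``arc'' means timed arc, and we call its constituents \emph{elementary}. An arc is \emph{basic} in the first case of the lemma and \emph{nonbasic} in the second. A basic arc leaves the basis when its flow reaches a stop. The \emph{position} of an arc is $j$ if it is nonbasic at stop $j$, and $j+\frac12$ if it is basic between stops $j$ and $j+1$.

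An arc is \emph{closed} if its position is at most $d-1$, and \emph{open} otherwise. A closed arc carries less than $d$ units of flow. An open nonbasic arc carries $C$ units, and we call it \emph{full}. An arc \emph{fires} when one of its elementary arcs enters. Eligibility and firing are \emph{forward} if the tail is in $A$ and \emph{backward} otherwise.

\begin{lemma}\label{lem:mono}
The rounded-up position of an arc increases only at forward firings, and then by one. Suppose further that one end of the arc stays on the same side and does not use it as its parent arc. If that end is a tail in $A$ or a head in $B$, the position never decreases. If it is a tail in $B$ or a head in $A$, the position never increases.
\end{lemma}
\begin{proof}
The first statement follows from Lemma~\ref{lem:timed}. If the tail stays in $A$, the arc cannot fire backward. Whenever it is basic, its head is a child of its tail, so every push through it goes forward. The other cases are symmetric.
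\end{proof}

\subsection{Pivoting in Continuous Time}

Give every elementary arc an independent Poisson clock of rate one, and pivot whenever the clock of an eligible arc rings. The resulting sequence of pivots has the law of Random-Edge. Our network will have polynomial size and delays that are $o(W)$.

\begin{lemma}\label{lem:good}
Consider a window of length $31n^3\Lambda$ starting at a stopping time. Conditionally on the past, the following hold in the window with probability $1-e^{-\Omega(n^2)}$.
\begin{enumerate}
\item[(G1)] For each arc and each interval, the number of forward firings differs by at most $g$ from the time for which the arc is forward eligible.
\item[(G2)] Each gate rings in every interval of length $g$. In each hinge, two distinct clocks ring in every interval of length $g/W$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:timed}, the number of forward firings minus the forward eligible time is a martingale. Its jumps have size one, and its predictable variation is at most $31n^{14}$. By Bernstein's maximal inequality, it exceeds $g/2$ in absolute value with probability $e^{-\Omega(g^2/n^{14})}=e^{-\Omega(n^2)}$. For (G2), divide the window into intervals of half the stated lengths. Each fails with probability $e^{-\Omega(g)}$. A union bound over polynomially many events completes the proof.
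\end{proof}

Suppose that an arc keeps its tail in $B$ and its head in $A$ for time $2g$. Each backward firing then lowers its position by one, and (G2) shows that it reaches position $0$. We say that the arc is \emph{rewound}. Thus opening an arc takes time about $d$, while rewinding it takes time at most $2g$.

\section{A Counter for Random-Edge}\label{sec:counter}

Each bit of our counter has two long paths, which we call lanes. The lanes of the unset bits race to open, and those of the lowest unset bit win. They then provide a new source and a new sink, which are used to reset all lower bits and to rewind the losing lanes.

\subsection{The Network}

For each \emph{level} $k=1,\dots,n$ there are two \emph{lanes} $X_k$ and $Y_k$. Each is a directed path
\[
a_{n+1}\to a_n\to\dots\to a_1\to b_1\to\dots\to b_n\to b_{n+1}
\]
on its own vertices, with arcs of capacity $R_k$. We call $a_i$ a \emph{left} vertex and $b_i$ a \emph{right} vertex, both of \emph{radius} $i$. The \emph{central arc} $a_1b_1$ has delay $30kn^2\Lambda$. The arcs $a_{i+1}a_i$ and $b_ib_{i+1}$ are the $i$th \emph{shields} and have delay $10n\Lambda$. The \emph{buses} of level $k$ are the last vertex $s_k$ of $X_k$ and the first vertex $t_k$ of $Y_k$.

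Each left vertex $u$ has a \emph{terminal arc} $su$, and each right vertex has a terminal arc $ut$. It has delay $1$ and capacity $\sigma(u)$. On $X_k$ we set
\[
\sigma(a_{n+1})=R_k,\qquad \sigma(a_i)=W\quad(i\le n),\qquad \sigma(b_i)=W^2\quad(i\le n+1).
\]
On $Y_k$ the roles of $a$ and $b$ are exchanged.

The \emph{domain} $\Dcal_k$ consists of all vertices on lanes of level below $k$ and the vertices of radius at most $k$ on lanes of level above $k$. The \emph{class} $c(u)$ is $n+1-j$ if $u$ has radius $n+1$ and lies on a lane of level $j$, and it is $n+i$ if $u$ has radius $i\le n$. Note that
\begin{equation}\label{eq:class}
c(u)>c(s_k)=c(t_k)\qquad\text{for all }u\in\Dcal_k.
\end{equation}
For each left vertex $u\in\Dcal_k$ we add five \emph{control arcs of level $k$ at $u$}:
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & first & second & third & fourth & fifth\\
\midrule
arc & $s_ku$ & $ut_k$ & $ut_k$ & $s_ku$ & $ut_k$\\
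capacity & $2M_k$ & $M_k$ & $2M_k$ & $2M_k$ & $M_k$\\
delay & $\Lambda$ & $\Lambda$ & $2c(u)\Lambda$ & $2\Lambda$ & $(4n+2)\Lambda$\\
\bottomrule
\end{tabular}
\end{center}
For a right vertex we exchange $s_ku$ and $ut_k$. In both cases the capacities into $u$ and out of $u$ have the same sum.

The construction is invariant under reversing all arcs and exchanging $s$ with $t$, left with right, and $X_k$ with $Y_k$. We use this symmetry freely. There are $m=O(n^3)$ arcs, and their delays sum to $O(n^{15})$. Hence there are $O(n^{30})$ elementary arcs.

\subsection{Rest States}

Let $\Sigma\subseteq\{1,\dots,n\}$. We call the levels in $\Sigma$, and their lanes, \emph{spent}; the others are \emph{armed}. A control arc of level $j$ at $u$ is \emph{stray} if $u$ lies on a spent lane of level above $j$, and \emph{proper} otherwise. A left vertex $u$ is \emph{parked} if its parent arc is its terminal arc or a control arc $s_ju$ at $u$ with $j$ spent. Parked right vertices are defined symmetrically. Let $\kappa\ge6$ be a sufficiently large absolute constant.

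\begin{definition}
A feasible basis is a \textbf{rest state} for $\Sigma$ if the following hold.
\begin{enumerate}
\item[(R1)] For spent $k$, the arcs of $X_k$ are open, its first vertex is parked, and each later vertex is a child of its predecessor. The symmetric statement holds for $Y_k$.
\item[(R2)] Every vertex of an armed lane is parked.
\item[(R3)] Terminal arcs and proper control arcs of spent levels are open. Proper control arcs of armed levels have position $0$.
\item[(R4)] Only the central arcs of armed lanes are eligible.
\item[(R5)] For armed $k$, the central arcs of $X_k$ and $Y_k$ have positions at most $5n\Lambda$ that differ by at most $3\kappa(n+1-k)ng$. Corresponding shields of these two lanes have positions at most $3\Lambda$ that differ by at most $\kappa g$. Their $i$th shields have position $0$ if $i<n$ and level $i$ is armed.
\end{enumerate}
\end{definition}

Downward induction on $k$ shows that $X_k\subseteq A$ and $Y_k\subseteq B$ for spent $k$. On an armed lane, left vertices are in $A$ and right vertices are in $B$. In particular, $s_k\in A$ and $t_k\in B$ if $k$ is spent, and the reverse holds if $k$ is armed. As long as the buses stay on these sides, the arcs listed in (R3) cannot fire, wherever their other ends may be.

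The zero flow, with the terminal arcs basic and all other arcs at position $0$, is a rest state for $\Sigma=\emptyset$. This is our initial basis.

\begin{prop}\label{prop:step}
Start at time $0$ in a rest state for $\Sigma$, and let $L$ be the lowest armed level. If (G1) and (G2) hold, then at a stopping time $\tau_1\le31n^3\Lambda$ the basis is a rest state for $\Sigma'=(\Sigma\cup\{L\})\setminus\{1,\dots,L-1\}$.
\end{prop}

We prove the proposition through four lemmas, assuming (G1) and (G2) throughout. The first identifies arcs that cannot leave the basis. Call a vertex $u$ \emph{balanced above $k$} if its terminal arc is open, its control arcs of each level above $k$ are all open or all closed, and each of these open arcs is either full or the parent arc of $u$. In a rest state, vertices of armed lanes are balanced above $0$, and vertices of a spent lane of level $k$ are balanced above $k$.

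\begin{lemma}\label{lem:residual}
\begin{enumerate}
\item Let $u$ be parked and balanced above $0$, with closed lane arcs. Then its parent arc has residual $\sigma(u)\pm o(W)$, plus an amount in $[0,2mM_k]$ if $u$ is a bus of level $k$.
\item Let a lane of level $k$ have the form in (R1), with its vertices balanced above $k$. Then its arcs, and the parent arc of its parked end, have residual at least $R_k/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ be a left vertex. The capacities of the open control arcs at $u$ cancel level by level. By conservation, the residual of its parent arc is $\sigma(u)$ plus the net inflow on the remaining arcs. Closed lane arcs and closed control arcs at $u$ contribute $o(W)$ in total. If $u=t_k$, the control arcs of level $k$ that end at $u$ contribute between $0$ and $2mM_k$.

The flow on an arc of $X_k$ is the net outflow from the later vertices along arcs outside the lane. Open control arcs of levels above $k$ cancel, and every other such arc carries at most $2M_k$. So the flow is at most $2mM_k=o(R_k)$. The parent arc of the first vertex has residual $R_k-o(R_k)$ by the preceding computation.
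\end{proof}

These estimates use only conservation of flow, so they also apply at the end of a push, before the leaving arc is chosen. Hence the arcs in question stay basic for as long as the hypotheses persist.

\subsection{Opening the Winning Lanes}

\begin{lemma}\label{lem:open}
The lanes $X_L$ and $Y_L$ take the form in (R1) at times $\tau_X,\tau_Y\le(30L+21)n^2\Lambda$. These are the first times at which $s_L$ and $t_L$ change side, and
\begin{equation}\label{eq:sync}
|\tau_X-\tau_Y|\le3\kappa(n+1-L)ng+(2\kappa+5)ng=o(\Lambda).
\end{equation}
Until $\tau_0=\max\{\tau_X,\tau_Y\}$, no vertex outside these two lanes changes its parent arc.
\end{lemma}
\begin{proof}
At first only central arcs are eligible. By Lemma~\ref{lem:residual}, a firing that does not open its arc advances it by one stop and changes no parent arc.

Consider the pivot that opens the central arc of $X_L$. The parent arcs of $a_1$ and $b_1$ have residuals about $W$ and $W^2$, and all other residuals on the path are at least $R_1/2$. So the parent arc of $a_1$ leaves, and $a_1$ joins $B$. Now the shield $a_2a_1$ is eligible. When it opens, $a_2$ joins $B$ in the same way. This continues up to $a_n$, because these steps use only $O(nW)$ of the residual at $b_1$.

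When $a_{n+1}a_n$ opens, the residual at $a_{n+1}$ is about $R_L$. So the parent arc of $b_1$ leaves, and $a_n,\dots,a_1,b_1$ join $A$. The shields $b_1b_2,\dots,b_nb_{n+1}$ then open in turn. Each time the parent arc of the head leaves: its residual is at most $2W^2$, or at most $3mM_L$ for the bus $s_L$, whose parent is $t$ or a bus of level above $L$. The last vertex to move is $s_L$. The lane $Y_L$ is symmetric.

Thus the $2n+1$ arcs of each lane are eligible one after another. By (G1), each takes a time equal to its delay minus its initial position, up to an error of $g+1$. The bound on $\tau_X,\tau_Y$ follows, and (R5) gives \eqref{eq:sync}.

It remains to check that nothing interferes. The central arcs of higher armed lanes stay closed, since $5n\Lambda+\tau_0+g<30(L+1)n^2\Lambda$. By (R3) and (R4), the only other arcs that become eligible are control arcs of level $L$, after their bus has moved. The proper ones start at position $0$ and have delay at least $\Lambda$, so by \eqref{eq:sync} they stay closed until $\tau_0$. The stray ones do not affect the hypotheses of Lemma~\ref{lem:residual}. That lemma therefore applies throughout.
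\end{proof}

\subsection{Resetting the Other Lanes}

Let $\tau_1=\tau_0+(4n+5)\Lambda$. Call a vertex \emph{active} if it lies in $\Dcal_L$ but not on a spent lane of level above $L$. Call all other vertices \emph{anchored}; these include $s_L$ and $t_L$. The parent of an anchored vertex is anchored.

\begin{lemma}\label{lem:anchor}
During $[\tau_0,\tau_1]$, anchored vertices keep their parent arcs, no control arc of level above $L$ fires, and all arcs of armed lanes of level above $L$ stay closed.
\end{lemma}
\begin{proof}
We use induction on the pivots. The buses of levels above $L$ are anchored. So the proper control arcs of these levels cannot fire, and the stray ones have two anchored ends and remain ineligible by (R4). On a higher armed lane, the central arc has position at most $5n\Lambda+\tau_1+g<30(L+1)n^2\Lambda-1$. Its shields were not eligible before $\tau_0$, so their positions are at most $3\Lambda+(4n+5)\Lambda+g<10n\Lambda-1$. Lemma~\ref{lem:residual} now applies to the anchored vertices of armed lanes, to $X_L$ and $Y_L$, and to the spent lanes above them.
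\end{proof}

For an active vertex $u$, let $\nu(u)$ be the capacity of the open control arcs of level $L$ entering $u$, minus the capacity of those leaving $u$. Let $e(u)$ be the net inflow to $u$ on all other arcs. Control arcs of higher levels cancel in $e(u)$, apart from the residual of the arc on which $u$ may have been parked at time $0$. That residual is at most $R_{L-1}$, and so is the flow on each remaining arc. Hence, during $[\tau_0,\tau_1]$,
\begin{equation}\label{eq:small}
|e(u)|\le(m+1)R_{L-1}<M_L/2 .
\end{equation}
Let $r_{\rm in}$ and $r_{\rm out}$ be the unused capacities of the open control arcs of level $L$ entering and leaving $u$. Conservation gives
\begin{equation}\label{eq:hold}
r_{\rm in}-r_{\rm out}=\nu(u)+e(u).
\end{equation}
These two relations let the control arcs dictate the side of $u$, whatever happens at the lower levels. Put $\tau(u)=\tau_Y$ if $u\in A$ at time $0$, and $\tau(u)=\tau_X$ otherwise.

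\begin{lemma}\label{lem:pulse}
Let $u$ be an active left vertex of class $c$. Up to errors of $O(g)$ in the times, its control arcs of level $L$ behave as follows. The first two have opened at time $\tau(u)+2\Lambda$, and the fifth opens at time $\tau(u)+(4n+4)\Lambda$. Between these times $u$ is a child of $s_L$, except during the \textbf{pulse}
\[
[\tau(u)+(2c+1)\Lambda,\ \tau(u)+(2c+2)\Lambda],
\]
when it is a child of $t_L$. For a right vertex, $s_L$ and $t_L$ are exchanged.
\end{lemma}
\begin{proof}
We claim that, from the first opening and for as long as $\nu(u)\ne0$, the parent arc of $u$ is an open control arc of level $L$. The parent is $s_L$ if $\nu(u)>0$ and $t_L$ if $\nu(u)<0$.

Suppose that the first arc to open enters $u$. It cannot become full, by \eqref{eq:small}, and no arc between $s$ and $s_L$ leaves. So the leaving arc lies between $u$ and $t$, and $u$ becomes a child of $s_L$. An arc leaving $u$ is symmetric. Between openings, all other open arcs of level $L$ at $u$ are full. Since $|\nu(u)|\ge M_L$, relations \eqref{eq:small} and \eqref{eq:hold} show that the parent arc keeps a positive residual. At a later opening, the push passes from $s_L$ through $u$ to $t_L$ along two open arcs, and one of them leaves. By \eqref{eq:hold}, the sign of the new value of $\nu(u)$ decides which. This proves the claim.

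At time $\tau\ge\tau_0$, let $\alpha$ be the time $u$ has spent in $A$ since $\tau_Y$, and $\beta$ the time it has spent in $B$ since $\tau_X$. Since $u$ does not move before $\tau_0$, we have $\alpha+\beta=\tau-\tau(u)$. By Lemma~\ref{lem:mono} and (G1), an arc $ut_L$ opens when $\alpha$ reaches its delay, and an arc $s_Lu$ opens when $\beta$ does, up to $O(g)$.

Whichever of the first two arcs opens first puts $u$ on the side where the other one advances. So both are open when $(\alpha,\beta)=(\Lambda,\Lambda)$, and then $\nu(u)=M_L$. The remaining arcs open when $(\alpha,\beta)$ equals $(2c\Lambda,\Lambda)$, $(2c\Lambda,2\Lambda)$, and $((4n+2)\Lambda,2\Lambda)$. They change $\nu(u)$ to $-M_L$, $M_L$, and $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
By \eqref{eq:sync}, pulses of the same class coincide up to $o(\Lambda)$. Pulses of different classes occur in order of class, with gaps of at least $\Lambda/2$. From $\tau_0+\frac52\Lambda$ to $\tau_0+(4n+3)\Lambda$, every active vertex is a child of $s_L$ or $t_L$. Outside their pulses, active left vertices are in $A$ and active right vertices are in $B$. We first follow the arcs that have to be reset.

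\emph{Control arcs of a level $j<L$.} After their pulses, $s_j$ stays in $B$ and $t_j$ stays in $A$, so these arcs never advance again. By \eqref{eq:class}, each active $u\in\Dcal_j$ then spends time at least $\Lambda/2$ on each side. Hence all five arcs at $u$ are rewound. An arc at an anchored vertex either has both ends on the same side or is rewound as well.

\emph{Shields with two active ends.} For $i<n$, an $i$th shield is rewound during the pulse of radius $i+1$, which follows that of radius $i$. Afterwards its ends are on the same side, so it stays at position $0$. On a lane of level below $L$, an $n$th shield is rewound during the pulse of its outer end. It is then forward eligible exactly during the pulse of radius $n$, and it ends at position $\Lambda+O(g)$.

\emph{Other shields of higher armed lanes.} The $L$th shields start at position $0$ by (R5). The shield $a_{L+1}a_L$ has an anchored tail, and it is forward eligible exactly while $a_L\in B$. This lasts $2\Lambda+O(g)$ in total, by the proof of Lemma~\ref{lem:pulse}. So it ends at position $2\Lambda+O(g)$, as does $b_Lb_{L+1}$. The shields farther out do not change.

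\emph{Central arcs with active ends.} Such an arc is rewound during the pulse of radius $1$ and is forward eligible afterwards. It remains closed until $\tau_1$.

We next consider the opening of the fifth control arc at an active left vertex $u$. Its terminal arc and its control arcs of higher spent levels are open and nonbasic, hence full. Its lane arcs are closed, and the lower control arcs at $u$ are at position $0$. If $u$ is a bus, the arcs of its own level only add inflow. Thus $e(u)\ge\sigma(u)-o(W)>0$. By \eqref{eq:hold} the fifth arc leaves full, and $u$ remains a child of $s_L$ until $\tau_1$. Right vertices are symmetric. So no vertex changes side after the last pulse, and the descriptions above hold up to $\tau_1$.

We now verify the conditions for $\Sigma'$ at time $\tau_1$. Conditions (R1) and (R2) follow from Lemmas~\ref{lem:open} and~\ref{lem:anchor} and the preceding paragraph. The proper control arcs of levels at most $L$ are those at active vertices. We have seen that they are open for level $L$ and at position $0$ for lower levels. Arcs of higher levels have not fired. This gives (R3).

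For (R4), only stray arcs remain to be checked. Those of levels above $L$ are unchanged, and those of levels below $L$ were treated above. A stray arc of level $L$ has anchored ends. It either has both ends on one side or is forward eligible until it is full. In the latter case it is full by $\tau_1$, since its delay is at most $(4n+2)\Lambda$.

The statements about shields in (R5) follow from the positions found above, if $\kappa$ is large enough. The central arc of a lane armed in $\Sigma'$ has position
\[
\tau_1-\max\{\tau(a_1),\tau(b_1)\}-(2n+4)\Lambda+O(g)\le5n\Lambda .
\]
If its level $k$ is above $L$, the maximum is $\tau_0$ on both $X_k$ and $Y_k$, and the two positions differ by $O(g)$. If $k<L$, the maximum is $\tau_Y$ on $X_k$ and $\tau_X$ on $Y_k$. By \eqref{eq:sync} the positions then differ by at most
\[
3\kappa(n+1-L)ng+(2\kappa+6)ng\le3\kappa(n+1-k)ng .
\]
This proves (R5).
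\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Passing from $\Sigma$ to $\Sigma'$ adds one to $\sum_{k\in\Sigma}2^{k-1}$ and requires at least one pivot. Start from the initial basis and apply Proposition~\ref{prop:step} a total of $2^n-1$ times. By Lemma~\ref{lem:good}, the failure probability is at most $2^ne^{-\Omega(n^2)}=e^{-\Omega(n^2)}$. No step made an assumption about ties.

To remove parallel arcs, subdivide every elementary arc into two arcs with the same range. At least one half is always in a tree, so eligible arcs correspond one to one. To remove degeneracy, number the arcs with the initially basic ones first, and widen the $i$th range by $4^{-i}$ at each end. The initial basis stays feasible. In any basis, the slack of a tree arc is its original integer slack plus a nonzero signed sum of distinct powers $4^{-i}$. So every feasible basis is nondegenerate and is also feasible for the original ranges. The perturbation thus amounts to a rule for breaking ties.

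Finally, subtract the lower bound from the flow on each arc, and restore conservation with new saturated arcs out of $s$ and into $t$. These are never eligible. Scaling makes all capacities integral.
\end{proof}

\section{Stalling in Graver Basis Sampling}\label{sec:sampler}

We now return to Algorithm~\ref{alg}. We describe its pivots in terms of flows, show that its random initialization can be overridden, and then start the counter.

\subsection{Pivots as Flows}

A basis of \eqref{eq:lp} at the origin is a rooted spanning forest together with a choice of $a^+_{uv}$ or $a^-_{uv}$ for every other edge \cite{Yang,YLB}. Let $y_{uv}$ be the dual variable of the edge $uv$, read as a flow. The reduced cost of $a^\pm_{uv}$ is $\alpha_{uv}\mp y_{uv}$. That of $x_v$ is the \emph{deficit}
\[
c_v+(\text{flow out of }v)-(\text{flow into }v),
\]
whose negative we call the \emph{excess}. Thus edges outside the forest sit at a bound of $[-\alpha_{uv},\alpha_{uv}]$, and vertices other than roots have deficit zero. Shifting $y_{uv}$ by a constant only changes $c$, so we may give the edges arbitrary ranges. Initially every vertex is a root and every edge is at a random bound.

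A negative reduced cost is a \emph{violation}: an excess at a root, or a forest edge outside its range. Algorithm~\ref{alg} selects a largest violation. We call it \emph{upward} if it is an excess or an edge that carries too much toward its root. Let $S$ be the tree of that root, or the subtree below that edge. The pivot attempts to raise $x$ on $S$. It is blocked by exactly those nonforest edges that can carry more flow out of $S$. One of these, chosen uniformly, joins the forest. The root is unmarked, or the violated edge leaves the forest at the bound it exceeded. Only upward pivots will occur below.

\begin{lemma}\label{lem:simulate}
Suppose that the only violation is an excess $D$ at a root $s$. Regard the deficit of each other root as the residual of a basic arc from it to a sink $t$. If less than $D$ additional flow can be sent from $s$ to $t$, then Algorithm~\ref{alg} performs the pivots of Random-Edge on this network.
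\end{lemma}
\begin{proof}
The first pivot has $S=A$, so the blocking edges are the eligible arcs. Suppose that Random-Edge has sent $\phi$ units and has just chosen an entering arc. The flow of Algorithm~\ref{alg} is then the flow of Random-Edge plus $D-\phi$ units along the path from $s$ to $t$. An arc of residual $r<D-\phi$ on that path has an upward violation of $D-\phi-r$, and there are no other violations. By hypothesis, the least residual is below $D-\phi$. So the algorithm selects an arc that wins the ratio test. The subtree below it is the new side $A$, and the blocking edges are again the eligible arcs.
\end{proof}

\subsection{Overriding the Random Initialization}

Since larger violations are handled first, an instance can contain its own setup procedure.

\begin{lemma}\label{lem:boot}
Let $I$ be an instance with integer data and $N$ vertices and edges in total. Fix a basis in which every vertex is a root. There is an instance $I'$ of polynomial size with the following property. With probability $1-O(1/N)$, Algorithm~\ref{alg} on $I'$ reaches a basis from which it reproduces a run on $I$ from the fixed basis, for as long as that run makes only upward pivots.
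\end{lemma}
\begin{proof}
Reverse edges of $I$ as needed so that each is at its lower bound in the fixed basis. Let $\beta_v$ be the deficit of $v$ there. Let $U$ be four times the sum of the absolute values of all coefficients and bounds of $I$, and let $k=N^2$. Choose numbers $U$, $U_1$, $U_2$, and $U_v$ for $v\in\Vcal$, in this order, each $k^3$ times the preceding one.

Add a vertex $r$, and join each $v\in\Vcal$ to it by $k^2$ \emph{drain} edges of range $[0,2U_v]$. For each edge $e=uv$, add vertices $w_e$ and $z_e$, and replace $e$ by the following:
\begin{itemize}
\item one edge $w_ev$ with the range of $e$;
\item $k$ edges $uw_e$ of range $[0,2U_1]$;
\item $k$ edges $z_ew_e$ of range $[0,2U_2]$.
\end{itemize}
In the \emph{reference flow}, the drains are full and $w_ev$ is at its lower bound. In each group of $k$ edges, one is half full and the others are full. Choose $c$ so that in this flow $v$ has deficit $\beta_v$, the vertices $w_e$ and $z_e$ have deficit zero, and $r$ has a deficit so large that it never has an excess.

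Except with probability $e^{-\Omega(k)}$, each $v$ starts with at least $k^2/3$ empty drains, and each group $z_ew_e$ starts with an empty edge. Assume this. Then $w_e$ has deficit at least $U_2/2$ until its edges from $z_e$ change.

\emph{First round.} A vertex $v$ with $j\ge1$ empty drains has excess $2jU_v\pm U_2$. So the vertices of $\Vcal$ are handled one at a time, in decreasing order of $U_v$, with $S=\{v\}$. Each selected edge receives the whole excess. Unless it is the last empty drain, it becomes the largest violation, since its range is smaller than the deficit at its other end. It then leaves at its other bound. The last drain stays in the forest.

The blocking edges at $v$ are therefore selected in uniformly random order. A given one comes after all the drains with probability at most $3/k^2$. With probability $1-O(1/N)$ this happens to none of the at most $(k+1)N$ edges concerned. Then all edges $uw_e$ are full, and all edges $w_ev$ are at their lower bounds. The drain of $v$ in the forest has residual $\beta_v$, plus $U_1$ for each edge of $I$ with tail $v$.

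\emph{Second round.} If $j$ edges $z_ew_e$ are empty, then $z_e$ has excess $(2j-1)U_2$ and $w_e$ has deficit $(2j-1)U_2-U_1$. As in the first round, these edges fill one by one, and the last stays in the forest half full. Now $w_e$ has excess $U_1$, and its blocking edges are $w_ev$ and the $k$ edges $uw_e$. With probability $k/(k+1)$ one of the latter is selected. It becomes half full, and the excess passes to the drain of $u$. Different edges $e$ do not interfere. All these pivots precede those on drains, whose violations are at most $U$. So the round succeeds with probability at least $1-1/N$.

Each $u\in\Vcal$ is now tied to its vertices $w_e$ and $z_e$ by half-full forest edges. The flows on these edges later change by at most $U$, so they are never violated. Contracting them recovers $I$, with every edge at its lower bound. Each $v$ hangs from $r$ by a drain of residual $\beta_v$, and full drains never block an upward pivot. In upward pivots, $v$ therefore behaves exactly as a root of deficit $\beta_v$.
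\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
We form $I$ from the elementary arcs of the network of Section~\ref{sec:counter}. Delete $t$ and its terminal arcs, and put $c_b=\sigma(b)$ for each right vertex $b$. Replace the terminal arc of each left vertex $a$ by $W$ parallel edges $sw_a$ of range $[0,K]$ and one edge $w_aa$ of range $[-K,\sigma(a)]$. Put $c_s=-D$ with $D=3R_n$, which exceeds the maximum flow value of the network. All other coefficients are zero.

In the fixed basis, the gates and the new edges are at their lower bounds. In each hinge, two edges are at their lower bounds and the others are at their upper bounds, so hinge $i$ carries $i-K$. By Lemma~\ref{lem:boot}, it suffices to analyze $I$ from this basis.

In each lane arc or control arc, $z_0$ has excess $K-1$ and the other internal vertices have deficit $1$. An arc of delay $d$ contributes $K-d$ to the deficit of its head. Also, $w_a$ has excess $K$ and contributes $K$ to the deficit of $a$. These excesses are larger than $D$ and are handled first.

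The only edges that block $S=\{z_0,\dots,z_i\}$ are the two edges of hinge $i+1$ at their lower bounds, and either can carry the excess $K-i-1$. So the excess travels along the chain, leaves one forest edge in each hinge, and is absorbed at the head. Likewise, the excess of $w_a$ is absorbed at $a$. At this point all timed arcs have position $0$. Left vertices are roots of deficit $0$, right vertices $b$ are roots of deficit $\sigma(b)$, and the only violation is at $s$. Lemma~\ref{lem:simulate} applies.

While some left vertex $a$ is not in $A$, the $W$ edges $sw_a$ are eligible. Selecting one brings $a$ into $A$ without moving any flow, since its deficit is the unique least residual on the path. The only other eligible edges are at most $m$ gates. So with probability $1-O(n^2m/W)=1-o(1)$, all left vertices join $A$ before any gate is selected. The selected edges $sw_a$ never leave, because they are pushed only forward and have capacity $K>D$. After contracting them we have the initial basis of Section~\ref{sec:counter}, and the proof of Theorem~\ref{thm:edge} gives the bound.
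\end{proof}

\section{Conclusion}

We have shown that Random-Edge can take superpolynomially many pivots on maximum flow, so total unimodularity does not make this rule efficient. As a consequence, the sampler of \cite{YLB} has no polynomial pivot bound, even on problems that one minimum cut computation solves.

The result has limits. Our instances have exponentially large weights and are not grids, and Theorem~\ref{thm:sampler} uses parallel edges. It does not cover pricing with $p>0$ and a nontrivial budget function. Whether the sampler is polynomial on the uniformly weighted grids of the experiments in \cite{YLB} thus remains open. We made no attempt to optimize the exponent $1/30$, and we do not know whether Random-Edge is polynomial for maximum flow in planar networks.

\end{document}
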